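# Multinomial Logistic Bandits on Convex Action Sets: The Price of Above-Average Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multinomial logistic bandit problem, where an action in $\mathbb R^d$ produces one of $K$ outcomes, each with a known reward. For finite action sets, Boudart, Gaillard and Rudi (2025) give an efficient algorithm with regret $\tilde O(Rd\sqrt{KT/\kappa_*})$, where $R^2/\kappa_*$ is the reward variance at the optimum. We ask what remains of this guarantee on a convex action set, such as the unit ball. The answer is governed by the $P$ outcomes whose reward exceeds the average of the $K$ rewards, assuming that none equals it.

Their *number* fixes the computational cost. Regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{(P-1)/4})$ queries to the action set, and our algorithm attains this exponent. On the unit ball, learning is polynomial for bounded $P$ and NP-hard in general. Their *values* decide whether $\kappa_*$ controls the regret. The rate $\tilde O(Rd\sqrt{KT/\kappa_*})$ is attainable, up to a factor depending only on the rewards, if and only if these $P$ rewards are equal.

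## 1 Introduction

In the multinomial logistic (MNL) bandit problem, a learner picks actions $x_1,\dots,x_T$ from a set $\mathcal X\subset\mathbb R^d$. After playing $x_t$, it observes an outcome $y_t\in\{1,\dots,K\}$ with law $\mu(\theta_*x_t)$ and earns $\rho_{y_t}$. Here $\mu$ is the softmax function, $\theta_*\in\mathbb R^{K\times d}$ is unknown, and $\rho\in\mathbb R_+^K$ is known, with norm $R$. Writing $f_\theta(x):=\rho^\top\mu(\theta x)$, the regret is
$$\mathrm{Reg}_T:=\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x):=f_*-f_{\theta_*}(x),\qquad f_*:=\max_{\mathcal X}f_{\theta_*}.$$

**Related work.** For $K=2$, Abeille et al. (2021) obtain regret $\tilde O(d\sqrt{T/\kappa_*})$ on arbitrary action sets, and the best action solves a linear optimisation problem. The multinomial model is due to Amani and Thrampoulidis (2021). Zhang and Sugiyama (2023) prove a bound of order $RdK\sqrt T$, and Lee et al. (2024) one of order $Rd\sqrt{KT}$. Later work reduces the number of policy updates (Midigeshi et al., 2025) and the cost of estimation (He et al., 2026). All these methods take the search over actions for granted.

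Boudart et al. (2025) extend $\kappa_*$ to $K$ outcomes and state the rate $\tilde O(Rd\sqrt{KT/\kappa_*})$. Their lower bound is set on the sphere, but their upper bound uses the finiteness of $\mathcal X$ twice. The algorithm maximises a non-concave index over the actions. The regret also has a term linear in a constant $\nu$, which is inversely proportional to the smallest positive gap. A similar constant appears in their work on MDPs (Boudart et al., 2026). This raises our question: *for which rewards do the efficiency and the $\kappa_*$-dependent rate survive on a continuum of actions?*

**Main contributions.** Rescale the rewards so that the smallest is $0$ and the largest is $1$, and define
$$\bar\rho:=\frac1K\sum_k\rho_k,\qquad P:=\#\{k:\rho_k>\bar\rho\},\qquad v_*:=f_*(1-f_*).$$
We consider convex action sets with the origin in their interior.

- We give an algorithm with regret $\tilde O(d\sqrt{Kv_*T})$ and no gap-dependent term. It makes $\tilde O(T^{(P-1)/4})$ membership queries in total and runs in polynomial time for bounded $P$, whatever $K$ is (Theorem 1).
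- If the above-average rewards are equal, this regret is $\tilde O(Rd\sqrt{KT/\kappa_*})$. If they are not, no algorithm has such a guarantee, even with unlimited computation (Theorem 2).
- The exponent $(P-1)/4$ is optimal for every such $\rho$ (Theorem 3). On the unit ball, learning is NP-hard, and it needs time exponential in $P$ under the randomised exponential time hypothesis (Theorem 4).

For example, let a purchase earn $1$, an addition to the cart earn $t<1$, and four other reactions earn nothing. For $t<1/5$, the $\kappa_*$-dependent rate is attainable with polylogarithmically many queries. For $t>1/5$, that rate is impossible, and any $\sqrt T$ regret costs about $T^{1/4}$ queries.

| Action set | Reference | Regret | Search over actions |
|---|---|---|---|
| Arbitrary | Zhang and Sugiyama (2023) | $RdK\sqrt T$ | assumed |
| Arbitrary | Lee et al. (2024) | $Rd\sqrt{KT}$ | assumed |
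| Finite | Boudart et al. (2025) | $Rd\sqrt{KT/\kappa_*}+\nu\kappa d^2K^2$ | enumeration |
| Convex | **Theorem 1** | $d\sqrt{Kv_*T}$ | $T^{(P-1)/4}$ queries |
| Convex, equal above-average rewards | **Theorem 1** | $Rd\sqrt{KT/\kappa_*}$ | $T^{(P-1)/4}$ queries |

*Table 1: We omit logarithms, gap-free lower-order terms and, in the last row, a factor depending on $\rho$. Query counts show only the dependence on $T$.*

**Origin of the techniques.** We linearise a sum of exponentials as in geometric programming (Avriel and Williams, 1970), and discretise only the non-concave directions, as Vavasis (1992) does for quadratics. The algorithm uses barycentric spanners (Awerbuch and Kleinberg, 2008) and exponential weights for linear bandits (Dani et al., 2007), implemented by sampling as in Hazan and Karnin (2016).

Theorem 2 is a trade-off in the spirit of Lattimore (2015). Theorem 3 uses the classical packing of caps (Dudley, 1974). Theorem 4 builds on Motzkin and Straus (1965) and Nesterov (2003), with the usual reduction from planning to learning (see, e.g., Kosoy and Pathak, 2026).

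We do not use the analysis of Boudart et al. (2025). This matters for the factor $\sqrt K$, since Step 4 of their upper-bound proof orders $1_K1_K^\top/K$ and a coordinate projector, two matrices that are not comparable in the Loewner order.

## 2 Problem Formulation

**Notations.** We write $\mathbb B_d$ for the unit ball, $\Pi$ for the projection orthogonal to $1_K$, and $\nabla\mu=\mathrm{diag}(\mu)-\mu\mu^\top$. Replacing $\theta$ by $\Pi\theta$ does not change the model, so parameters lie in $\Pi\mathbb R^{K\times d}$. All operators on parameters are inverted on this space, and $a\otimes x$ is identified with $ax^\top$. For $\mathcal A\subseteq\mathcal X$, let $\|\xi\|_{\mathcal A}:=\max_{x\in\mathcal A}\|\xi x\|_\infty$. The letter $\mathfrak C$ and the symbol $\lesssim$ stand for universal constants.

**Assumptions.**

- The set $\mathcal X$ is convex and compact, and $r\mathbb B_d\subseteq\mathcal X\subseteq\mathbb B_d$ for a known $r>0$.
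- We have $\|\theta_*\|\le S$ for a known $S$, in either the Frobenius or the operator norm. The horizon $T\ge3$ is known.
- We have $\min_k\rho_k=0$ and $\max_k\rho_k=1$, and no reward equals $\bar\rho$. Theorem 1 also holds when some do, provided they are counted as above average.

**Problem-dependent constants.** Every outcome has probability at least $1/\kappa$, where $\kappa:=Ke^{2S}$. Hence $v_*\ge1/(2\kappa)$. The reward variance of an action is $\sigma^2(x):=\rho^\top\nabla\mu(\theta_*x)\rho$, and $R^2/\kappa_*$ is the largest variance of an optimal action. We set
$$g:=\bar\rho-\max\{\rho_k:\rho_k<\bar\rho\},\qquad L:=\lceil \mathfrak C_0\,\kappa d\log(T)/g\rceil,$$
where $\mathfrak C_0$ is a sufficiently large universal constant. The average matters because $f_\theta(0)=\bar\rho$ for every $\theta$, so that $f_*\ge\bar\rho$.

**Computational model.** The learner accesses $\mathcal X$ through a membership oracle and must always play in $\mathcal X$. In the upper bound, real arithmetic, $\exp$ and $\log$ have unit cost. We use the following result.

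**Fact 1** (Grötschel et al., 1988; Lovász and Vempala, 2006). *Let a convex body in $\mathbb B_d$ be given by a membership oracle and an inscribed ball of radius $r'$. Each task below takes $\mathrm{poly}(d,\log\frac1{r'\delta})$ queries and operations, and fails with probability at most $\delta$:*

1. *finding a point of the body that maximises a $1$-Lipschitz concave function up to $\delta$;*
2. *estimating the volume within a factor $2$;*
3. *drawing a point within total variation $\delta$ of the uniform law.*

## 3 Algorithm and Regret Analysis

The algorithm first finds a convex region that contains an optimal action and on which the model is almost linear in $\theta$. It then runs exponential weights on that region. Both stages rely on one geometric lemma.

### 3.1 Covering the Level Sets

**Lemma 1.** *Let $\mathcal A\subseteq\mathcal X$ be a convex body, $c>\bar\rho-g$ and $\zeta\in(0,1]$. For any $\theta$, a routine $\mathrm{Cover}(\mathcal A,\theta,c,\zeta)$ returns a union $U$ of at most $J(\zeta):=\mathfrak C^P\zeta^{-(P-1)/2}$ convex bodies such that*
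$$\{x\in\mathcal A:f_\theta(x)\ge c+\zeta\}\subseteq U\subseteq\{x\in\mathcal A:f_\theta(x)\ge c\}.$$

The number of pieces does not depend on $d$, on $\theta$, or on the number of below-average outcomes. The proof is in Appendix A.2.

Suppose that $0\in\mathcal A$. Bisection over the grid $\bar\rho+\zeta\mathbb N$, testing whether $U$ is empty, then finds $\hat c\ge\bar\rho$ with $\hat c\le\max_{\mathcal A}f_\theta\le\hat c+2\zeta$.

### 3.2 Exploration Routine

If $T<L^{60}$, the learner plays $0$ throughout. From now on, $T\ge L^{60}$.

> **Algorithm 1: Exploration routine**
>
> Set $U_0=\mathcal X$. For $\ell=0,1,\dots$, with $\varepsilon_\ell=2^{-\ell}/L$:
>
> 1. Find a basis $B=[b_1,\dots,b_d]$ of points of $U_\ell$ such that $\mathcal A:=\{x\in\mathcal X:\|B^{-1}x\|_\infty\le3\}$ contains $U_\ell$.
> 2. Play each $b_i$ for $L^2/\varepsilon_\ell^2$ rounds, and let $\hat p_i$ be its vector of outcome frequencies. Define $\hat\theta$ by $\hat\theta b_i=\Pi\log\hat p_i$.
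> 3. Find $\hat c\ge\bar\rho$ with $\hat c\le\max_{\mathcal A}f_{\hat\theta}\le\hat c+2\varepsilon_\ell$.
> 4. If $\varepsilon_\ell\le L^4/\sqrt T$, return $B,\mathcal A,\hat\theta,\hat c$ and $\varepsilon:=\varepsilon_\ell$. Otherwise set $U_{\ell+1}=\mathrm{Cover}(\mathcal A,\hat\theta,\hat c-4\varepsilon_\ell,\varepsilon_\ell)$.

Fix an optimal action $x_*$ and let $\mathcal N:=(1-1/T)x_*+\mathcal X/T$. This set contains $x_*$ and has volume $T^{-d}\mathrm{vol}(\mathcal X)$.

**Lemma 2.** *With probability at least $1-1/T$, Algorithm 1 has regret at most $L^5+\sqrt T/L$, and its output satisfies*
$$\mathcal N\subseteq\mathcal A,\qquad\|\hat\theta-\theta_*\|_{\mathcal A}\le\varepsilon,\qquad|\hat c-f_*|\le3\varepsilon,\qquad\max_i\Delta(b_i)\le16\varepsilon.$$

The proof is in Appendix A.3.

### 3.3 Learning Routine

Running Algorithm 1 to the end would leave powers of $\kappa$ in front of $\sqrt T$. The second stage removes them. Let $I(x):=\nabla\mu(\hat\theta x)\otimes xx^\top$ and
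$$N=L^7,\quad m=L^{15},\quad s=\Big\lceil\frac T{mN}\Big\rceil,\quad h=\frac{L^{14}}{\sqrt T},\quad\lambda=\sqrt{\frac{T\log T}{K\hat c(1-\hat c)}},\quad\eta=\frac\lambda m.$$

> **Algorithm 2: Learning routine**
>
> Run Algorithm 1. Then, for batches $j=1,\dots,m$, until round $T$:
>
> 1. Set $\lambda_j=1/\varepsilon+(j-1)\eta$ and $\theta_j=\hat\theta+(\eta/\lambda_j)\sum_{i<j}\xi_i$.
> 2. For each integer $i$ with $|i|\le\lambda_jh$, compute $U_{j,i}=\mathrm{Cover}(\mathcal A,\theta_j,\hat c+i/\lambda_j,1/\lambda_j)$.
> 3. Draw $N$ independent actions from a density $\tilde\pi_j$ proportional, within a factor $2$, to $\sum_ie^i\mathbf 1\{x\in U_{j,i}\}$.
> 4. Let the list $D_j$ consist of these actions and $L$ copies of each $b_i$. Play each entry $x$ for $s$ rounds, and let $\hat p_x$ be its vector of outcome frequencies.
> 5. Set $H_j=\sum_{x\in D_j}I(x)$ and $\xi_j=H_j^{-1}\sum_{x\in D_j}(\hat p_x-\mu(\hat\theta x))\otimes x$.

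If an instruction is undefined, an action fails the membership test, or the budgets of Theorem 1 run out, the learner plays $0$ until the end.

### 3.4 Regret Analysis

**Theorem 1.** *Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\mathfrak C\,d\sqrt{Kv_*T\log T}+L^{\mathfrak C}.$$
*With $\Lambda:=(L^P\log(2/r))^{\mathfrak C}$, it uses at most $\Lambda\,T^{(P-1)/4}$ queries and $\Lambda\,(T+T^{(P-1)/2})$ operations. If all above-average rewards are equal, then*
$$v_*\le\frac{\bar\rho}{g}\cdot\frac{R^2}{\kappa_*}.$$

The factor $\bar\rho/g$ equals $1$ when the rewards take two values. The next result shows that equality of the above-average rewards is also necessary.

**Theorem 2.** *Let $\mathcal X=\mathbb B_d$, and suppose that some reward lies in $(\bar\rho,1)$. There is a constant $C$, depending only on $\rho$, such that the following holds whenever $A\ge1$ and $CA/\sqrt T\le\alpha\le1/(CA^2)$. If an algorithm has expected regret at most $A\sqrt T$ for all $\|\theta_*\|\le C\log(1/\alpha)$, then one of these instances has*
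$$R^2/\kappa_*\le C\alpha\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T]\ge\sqrt T/(CA).$$

Take $\alpha=e^{-\sqrt{\log T}}$, so that $\kappa=T^{o(1)}$. A guarantee of the form $(R\sqrt{T/\kappa_*}+\mathrm{poly}(\kappa))\,\mathrm{polylog}(T)$ would give a polylogarithmic $A$, and would then contradict Theorem 2. The proof, in Appendix B, also shows that a term linear in $\nu$ is necessary on finite action sets.

**Proof sketch of Theorem 1.** On $\mathcal A$, each $\xi_j$ estimates $\theta_*-\hat\theta$ with bias $\tilde O(1/T)$. Up to a constant factor, $\tilde\pi_j$ is therefore the exponential-weights density built from unbiased reward estimates. Competing with $\mathcal N$ costs $Td\log(T)/\lambda$. The variance of the estimates costs $\lambda v_*Kd$, because every near-optimal action has variance $O(v_*)$. Our choice of $\lambda$ balances the two. The levels are only needed to accuracy about $T^{-1/2}$, so Lemma 1 gives about $T^{(P-1)/4}$ pieces. The full proof is in Appendix A.

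### 3.5 Computational Lower Bounds

**Theorem 3.** *Let $d\ge P\ge2$. There are $\theta_*$, $r>0$ and $c_\rho>0$ with the following property. Every algorithm making at most $Q$ queries, even one that knows $\theta_*$, has*
$$\mathbb E[\mathrm{Reg}_T]\ge c_\rho\,T\,(Q+1)^{-2/(P-1)}$$
*on some convex set $\mathcal X$ with $r\mathbb B_d\subseteq\mathcal X\subseteq\mathbb B_d$. This remains true if separation and linear optimisation queries are allowed.*

Each additional above-average outcome thus multiplies the cost of $\tilde O(\sqrt T)$ regret by $T^{1/4}$. The rest of the trade-off is also attained. Stopping Algorithm 1 at a larger accuracy $\varepsilon$ and then playing $b_1$ gives regret $\tilde O(T\varepsilon)$ with $\tilde O(\varepsilon^{-(P-1)/2})$ queries.

The difficulty persists when the action set is explicit. Call an algorithm *no-regret* if $\mathbb E[\mathrm{Reg}_T]\le(dK)^aT^{1-b}$ for some constants $a,b>0$. The next statement is in the randomised Turing model.

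**Theorem 4.** *Let $\mathcal X$ be the unit ball or the unit sphere, let $S=1$, and let $\rho\in\{0,1\}^K$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no no-regret algorithm running in time $\mathrm{poly}(d,K,T)$, even for $\rho=(1,\dots,1,0)$.*
2. *Under the randomised exponential time hypothesis, there is none running in time $2^{o(P)}\mathrm{poly}(d,K,T)$.*

Here $\kappa=e^2K$, so saturation of the softmax plays no part in the hardness. On the ball, one kind of success among many kinds of failure is easy, while one kind of failure among many kinds of success is hard. On the sphere, which is not convex, Appendix D shows that both are hard.

## 4 Conclusion

On convex action sets, the number of above-average outcomes determines the query exponent of $\sqrt T$ regret. The constant $\kappa_*$ governs the regret exactly when their rewards coincide.

Our lower-order term is a polynomial of large degree, and we make no claim that the factor $\sqrt K$ is optimal. Two questions remain open: the case where a reward equals $\bar\rho$, and the running time on the unit ball, which lies between $2^{\Omega(P)}$ and $T^{O(P)}$.

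# APPENDIX

Appendix A proves Lemmas 1 and 2 and Theorem 1. Appendices B, C and D prove Theorems 2, 3 and 4.

## A Analysis of Algorithm 2

Until Appendix A.5, we treat the subroutines of Fact 1 as never failing and as sampling exactly uniformly.

### A.1 Properties of the Softmax

Suppose that $\|z'-z\|_\infty\le u$. Then $\mu(z')_k\le e^{2u}\mu(z)_k$. Since $a^\top\nabla\mu(z)a=\min_c\sum_k\mu(z)_k(a_k-c)^2$,
$$\min_k\mu(z)_k\,\Pi\preceq\nabla\mu(z)\preceq\Pi,\qquad\nabla\mu(z')\preceq e^{2u}\nabla\mu(z).\tag{1}$$
Along $a=z'-z$, the derivative of $\rho^\top\mu$ is $\mathrm{Cov}_\mu(\rho,a)$. The second derivative of $\mu_k$ is $\mu_k[(a_k-\mathbb E_\mu a)^2-\mathrm{Var}_\mu a]$. Hence
$$|\rho^\top(\mu(z')-\mu(z))|\le u/2,\qquad\|\mu(z')-\mu(z)-\nabla\mu(z)a\|_1\le u^2.\tag{2}$$
In particular, $\Delta\le S/T$ on $\mathcal N$. A variable in $[0,1]$ with mean $f$ has variance at most $f(1-f)$, so
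$$\sigma^2(x)\le v_*+\Delta(x).\tag{3}$$

### A.2 Proof of Lemma 1

If $c\ge1$, return the empty set. Otherwise $c\in(0,1)$, and the set $\mathcal P=\{k:\rho_k>c\}$ has size $p\in[1,P]$.

**Step 1: Concave minorants.** With $z=\theta x$, define
$$E_+=\sum_k(\rho_k-c)_+e^{z_k},\qquad E_-=\sum_k(c-\rho_k)_+e^{z_k},\qquad F=\log(E_+/E_-).$$
We have $f_\theta-c=(E_+-E_-)/\sum_ke^{z_k}$ and $E_-\le\sum_ke^{z_k}$. Thus $F\ge0$ implies $f_\theta\ge c$, and $f_\theta\ge c+\zeta$ implies $F\ge\log(1+\zeta)\ge\zeta/2$.

Let $w(x)$ be the probability vector on $\mathcal P$ proportional to $(\rho_k-c)e^{z_k}$. For any probability vector $q$ on $\mathcal P$, the function
$$\phi_q(x):=\sum_{k\in\mathcal P}q_k\Big(z_k+\log\frac{\rho_k-c}{q_k}\Big)-\log E_-=F(x)-\mathrm{KL}(q\,\|\,w(x))$$
is concave in $x$ and is at most $F$.

**Step 2: A net.** Let $M=16\sqrt{p/\zeta}$. Let $\mathcal Q$ consist of the vectors $(a_k^2/\|a\|^2)_k$ with $a\in\mathbb N^p$ and $M-\sqrt p\le\|a\|\le M$. The cubes $a+[0,1)^p$ are disjoint and lie between the spheres of radii $M\pm\sqrt p$. Therefore
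$$|\mathcal Q|\le(2\pi e/p)^{p/2}\cdot2p^{3/2}(M+\sqrt p)^{p-1}\le J(\zeta).$$

Given $w$, take $a_k=\lfloor M\sqrt{w_k}\rfloor$ and $u_k=a_k^2/M^2$. Then $q=u/\|u\|_1$ belongs to $\mathcal Q$, with $\|u\|_1\ge1/4$ and $0\le w_k-u_k\le2\sqrt{w_k}/M$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(q\|w)\le\frac{\mathrm{Var}_w(u/w)}{\|u\|_1^2}\le16\sum_k\frac{(w_k-u_k)^2}{w_k}\le\frac{64p}{M^2}=\frac\zeta4.$$
So $f_\theta(x)\ge c+\zeta$ implies $\phi_q(x)\ge\zeta/4$ for some $q\in\mathcal Q$.

**Step 3: The routine.** For each $q\in\mathcal Q$, maximise $\phi_q$ over $\mathcal A$ up to $\zeta/8$. Keep the convex set $\{x\in\mathcal A:\phi_q(x)\ge0\}$ if the value found is at least $\zeta/8$. The union of the kept sets satisfies both inclusions. ∎

### A.3 Proof of Lemma 2

The final accuracy satisfies $L^4/(2\sqrt T)<\varepsilon\le L^4/\sqrt T$. Hence there are at least two phases and at most $T/2$ rounds.

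By the Chernoff bound, a frequency in phase $\ell$ has relative error above $\varepsilon_\ell/(12d)$ with probability at most $2\exp(-L^2/(432d^2\kappa))\le T^{-2}$. There are at most $T$ frequencies, so we may assume that this never happens. Taking logarithms and centring each lose a factor $2$. Expanding $x\in\mathcal A$ in the basis $B$ loses a factor $3d$. Thus $\|\hat\theta-\theta_*\|_{\mathcal A}\le\varepsilon_\ell$, and $|f_{\hat\theta}-f_{\theta_*}|\le\varepsilon_\ell$ on $\mathcal A$.

Assume inductively that $\mathcal N\subseteq U_\ell$. Then $f_*-3\varepsilon_\ell\le\hat c\le f_*+\varepsilon_\ell$. Lemma 1 applies because $4\varepsilon_\ell<g$.

- On $\mathcal N$, we have $f_{\hat\theta}\ge f_*-2\varepsilon_\ell\ge\hat c-3\varepsilon_\ell$. Hence $\mathcal N\subseteq U_{\ell+1}$.
- On $U_{\ell+1}$, we have $f_{\theta_*}\ge\hat c-5\varepsilon_\ell$. Hence $\Delta\le8\varepsilon_\ell=16\varepsilon_{\ell+1}$.

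The regret is at most $dL^4+\sum_{\ell\ge1}16dL^2/\varepsilon_\ell\le L^5+\sqrt T/L$. ∎

### A.4 Proof of Theorem 1: Regret

We condition on an output satisfying Lemma 2. Gaps are non-negative, so we may let all $m$ batches finish. Since $\hat c(1-\hat c)\in[v_*/2,2v_*]$, the definitions give
$$\lambda\le\sqrt{LT},\quad\lambda_j\le2\sqrt{LT},\quad\lambda_jh\ge L^{10},\quad T\le smN\le2T,\quad\max\Big\{\eta h,\frac{2\eta}s,\frac{2\eta^2}s\Big\}\le1.\tag{4}$$

**Step 1: Bias and noise.** For $x\in\mathcal A$, we have $xx^\top\preceq9dBB^\top$. By (1), $\nabla\mu(\hat\theta b_i)\succeq\Pi/(2\kappa)$. Hence
$$I(x)\preceq\Pi\otimes xx^\top\preceq L\sum_iI(b_i)\preceq H_j.\tag{5}$$
For $a\perp1_K$, this yields the first bound below, and Cauchy–Schwarz yields the second:
$$\|a\otimes x\|_{H_j^{-1}}\le\|a\|_2,\qquad\|H_j^{-1}(a\otimes x)\|_{\mathcal A}\le\|a\|_2.\tag{6}$$
Write $\xi_j=(\theta_*-\hat\theta)+\beta_j+\omega_j$, where
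$$\omega_j=H_j^{-1}\sum_{x\in D_j}(\hat p_x-\mu(\theta_*x))\otimes x.$$
By (2) and (6), $\|\beta_j\|_{\mathcal A}\le2N\varepsilon^2\le2L^{15}/T$.

The sum of the $\omega_j$ consists of at most $4T$ martingale increments, each of norm at most $2/s$. Apply the maximal Azuma inequality to each coordinate at each $b_i$, and use $\|\xi\|_{\mathcal A}\le3d\max_i\|\xi b_i\|_\infty$. With probability at least $1-1/T$, for all $j$,
$$\Big\|\sum_{i<j}\omega_i\Big\|_{\mathcal A}\le30\,dmN\sqrt{\frac{\log T}T}\le\frac{mL^8}{\sqrt T}.\tag{7}$$
Let $\tau$ be the first $j$ violating (7), capped at $m+1$. The event $\{j<\tau\}$ is determined before batch $j$, and on it
$$\|\theta_j-\hat\theta\|_{\mathcal A}\le\varepsilon+\frac{2L^{15}}T+\frac{\varepsilon\lambda L^8}{\sqrt T}\le\frac{L^{13}}{\sqrt T}.\tag{8}$$
In particular, $|f_{\theta_j}-f_{\theta_*}|\le h/L$ on $\mathcal A$.

**Step 2: Comparison with exponential weights.** Define
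$$G(x)=\nabla\mu(\hat\theta x)\rho\otimes x,\qquad Z_j(x)=\langle G(x),\omega_j\rangle,\qquad w_j=\exp\Big(-\lambda_j\Delta+\eta\sum_{i<j}Z_i\Big).$$
Note that $|\langle G(x),\xi\rangle|\le\|\xi\|_{\mathcal A}$ on $\mathcal A$. Fix $j<\tau$, and expand both $f_{\theta_j}$ and $f_{\theta_*}$ around $\hat\theta$. By (2) and (8), on $\mathcal A$,
$$|\lambda_j(f_{\theta_j}-f_*)-\log w_j|\le\frac{|f_{\hat\theta}-f_{\theta_*}|}\varepsilon+\lambda_j\frac{L^{26}+2L^{15}+L^8}T\le1.\tag{9}$$

Let $\mathcal G=\{x\in\mathcal A:\Delta(x)\le h/2\}$, which contains $\mathcal N$. Let $W_j=\int_{\mathcal G}w_j$, and let $\pi_j=w_j/W_j$ on $\mathcal G$.

Put $y(x)=\lambda_j(f_{\theta_j}(x)-\hat c)$. Membership in $U_{j,i}$ forces $i\le y$, so $\sum_ie^i\mathbf 1_{U_{j,i}}\le2e^y$. On $\mathcal G$, we have $|y|\le\frac34\lambda_jh$. The index $\lfloor y\rfloor-1$ is then in range, and Lemma 1 gives $\sum_ie^i\mathbf 1_{U_{j,i}}\ge e^{y-2}$.

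The values of $y$ on $\mathcal N$ exceed those on $\mathcal A\setminus\mathcal G$ by at least $\lambda_jh/4$. Hence $\tilde\pi_j(\mathcal A\setminus\mathcal G)\le\mathfrak C\,T^de^{-L^{10}/4}\le1/T$. With (9), it follows that $\tilde\pi_j$ and $\pi_j$ agree on $\mathcal G$ up to a universal factor. Therefore
$$\pi_j\lesssim\tilde\pi_j,\qquad\mathbb E_{\tilde\pi_j}\Delta\lesssim\mathbb E_{\pi_j}\Delta+1/T.\tag{10}$$

**Step 3: Variance.** Given the past and $D_j$, the variable $Z_j(x)$ is a sum of independent centred terms bounded by $2/s$. By (1) and (6), its variance satisfies
$$V_j(x)\le\frac2s\|G(x)\|^2_{H_j^{-1}}\le\frac2s.$$
The inequality $e^u\le1+u+u^2$ on $[-1,1]$ and (4) then give
$$\mathbb E[e^{\eta Z_j(x)}\mid\text{past},D_j]\le e^{\eta^2V_j(x)}\le1+2\eta^2V_j(x).$$
For $x\in\mathcal G$, Cauchy–Schwarz, (1) and (3) give
$$G(x)G(x)^\top\preceq(\rho^\top\nabla\mu(\hat\theta x)\rho)\,I(x)\preceq4v_*I(x).$$

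Let $x_0$ be one more independent draw from $\tilde\pi_j$. By (5), $H_j+I(x_0)\preceq2H_j$. The $N+1$ draws are exchangeable, so
$$\mathbb E\,\mathrm{Tr}(H_j^{-1}I(x_0))\le2\,\mathbb E\,\mathrm{Tr}\big((H_j+I(x_0))^{-1}I(x_0)\big)\le\frac{2Kd}{N+1}.$$
By (10), the expectation of $V_j(x)$ over $D_j$ and $x\sim\pi_j$ is thus $O(v_*Kd/(sN))=O(v_*Kdm/T)$.

**Step 4: The potential.** On $\mathcal G$, we have $e^{-\eta\Delta}\le1-\eta\Delta/2$. Since $\log u\le u-1$, for $j<\tau$,
$$\mathbb E\Big[\log\frac{W_{j+1}}{W_j}\,\Big|\,\text{past}\Big]\le-\frac\eta2\,\mathbb E_{\pi_j}\Delta+\mathfrak C\,\frac{\eta^2v_*Kdm}T.$$
We have $W_1\le\mathrm{vol}(\mathcal X)$. By optional stopping, $\mathbb E\sum_{i<\tau}Z_i(x)=0$. Jensen's inequality on $\mathcal N$, where $\lambda_\tau\Delta\le1$, then gives
$$\mathbb E\log W_\tau\ge\log\mathrm{vol}(\mathcal X)-d\log T-1.$$
Summing over $j<\tau$,
$$\eta\,\mathbb E\sum_{j<\tau}\mathbb E_{\pi_j}\Delta\lesssim d\log T+\frac{\lambda^2v_*Kd}T\lesssim d\log T.$$

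**Step 5: Conclusion.** By (10), the sampled actions of the batches $j<\tau$ have expected regret at most a constant times
$$\frac{sN\,d\log T}\eta+1\lesssim\frac{Td\log T}\lambda\lesssim d\sqrt{Kv_*T\log T}.$$
The copies of the $b_i$ cost at most $16\varepsilon\,msdL\le\sqrt T/L\le\sqrt{v_*T}$. Lemma 2 bounds the cost of exploration, and the failure events contribute $O(1)$. If $T<L^{60}$, the regret is at most $L^{60}$. This proves the regret bound.

Finally, suppose that all above-average rewards equal $1$. Then $(1-\rho_k)(\rho_k-\bar\rho+g)\le0$ for every $k$. Taking expectations at $x_*$ and using $f_*\ge\bar\rho$,
$$\sigma^2(x_*)\ge(1-f_*)(f_*-\bar\rho+g)\ge\frac g{\bar\rho}\,v_*.\qquad∎$$

### A.5 Proof of Theorem 1: Cost

We work on the event of Lemma 2 and on the event (7).

**Inscribed balls.** The set $\{x:\|B^{-1}x\|_\infty\le3\}$ is symmetric and convex, and it contains $\mathcal N$. Hence every $\mathcal A$ contains $(r/T)\mathbb B_d$. Every parameter passed to Cover satisfies $\|\theta-\theta_*\|_{\mathcal A}\le1$, so the functions $\phi_q$ are $2(S+T/r)$-Lipschitz. Also, $\zeta\ge1/(2\sqrt{LT})$ throughout.

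Each kept piece comes with a point where $\phi_q\ge\zeta/8$. Shrinking $(r/T)\mathbb B_d$ towards that point gives a known inscribed ball of radius $r'\ge(r/T)^{\mathfrak C}$. Fact 1 therefore applies to every piece. Each union has at most $J:=L^{\mathfrak CP}T^{(P-1)/4}$ pieces.

**Finding the basis.** Start from $d$ points of an inscribed ball with $|\det B|\ge r'^d$. On each piece, maximise the functions $\pm(B^{-1}x)_i$ up to an error of $1$. If some value found is at least $2$, replace $b_i$ by that point, which at least doubles $|\det B|$. Since $|\det B|\le1$, this stops after $O(d\log(T/r))$ replacements. At that time all coefficients are at most $3$ in absolute value.

**Sampling.** We use the method of Karp and Luby (1983). Choose a level $i$ and a piece of $U_{j,i}$ with probability proportional to $e^i$ times the estimated volume of the piece. Draw a uniform point in it. Accept the point if no earlier piece of $U_{j,i}$ contains it.

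The accepted point has a density of the form required by Algorithm 2. The acceptance probability is at least $1/(4J)$, so with probability $1-1/T$ every draw takes $O(J\log T)$ trials. An acceptance test evaluates at most $J$ functions $\phi_q$ and makes no query.

**Total.** There are $L^{\mathfrak C}$ calls to Cover and $L^{\mathfrak C}$ draws, which gives the stated budgets. Take $\delta$ in Fact 1 equal to $1/T$ divided by the maximal number of calls. The real and idealised runs can then be coupled to coincide with probability $1-O(1/T)$. This changes the expected regret by $O(1)$. ∎

## B Proof of Theorem 2

In this appendix, constants may depend on $\rho$. The notation $X\asymp Y$ means that $X$ equals $Y$ times a factor lying between two positive constants. Let $\varepsilon=8e^2A/\sqrt T$. For $C$ large, $\varepsilon\le\alpha$ and $\alpha$ is small.

**Step 1: The instances.** Let $a\in(\bar\rho,1)$ be a reward value. Set $A_+=\sum_k(\rho_k-a)_+$ and $A_-=\sum_k(a-\rho_k)_+$. Then $A_->A_+>0$, so $b_0:=\log(A_-/A_+)$ is positive.

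Let $u\in[-1,1]$ be the first coordinate of the action. For $b\in[0,2b_0]$, give the logits $bu$, $u\log\alpha$ and $0$ to the outcomes with reward above, equal to and below $a$, respectively. The parameter has norm $O(\log(1/\alpha))$.

Let $\psi(u)=\min(1,\alpha^{-u})$. The normalising sum of the softmax is $\asymp1/\psi(u)$. So the reward differs from $a$ with probability $\asymp\psi(u)$, and its mean $f_b(u)$ satisfies
$$a-f_b(u)\asymp(A_--A_+e^{bu})\,\psi(u)\asymp(b_0-bu)\,\psi(u).\tag{11}$$

**Step 2: A near tie.** Let $M_-(b)$ and $M_+(b)$ be the maxima of $f_b$ on $[-1,0]$ and $[0,1]$. By (11), $a-M_-(b)\asymp\alpha$ and $a-M_+(b)\asymp b_0-b$. By continuity, some $b\in[b_0-O(\alpha),b_0]$ satisfies $M_-(b)-M_+(b)=\varepsilon$.

In this instance, every optimal action has $u\le0$ and $\psi(u)\lesssim\alpha$. Hence $R^2/\kappa_*\lesssim\alpha$.

By (11), a maximiser $u_+$ on $[0,1]$ satisfies $u_+\ge1/2$. We have
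$$\partial_bf_b(u)=u\sum_{k:\rho_k>a}\mu_k\,(\rho_k-f_b(u)).$$
For parameters within $O(\alpha)$ of $b_0$, this derivative is non-positive for $u\le0$ and at least a positive constant at $u_+$. So some $b'=b+O(\varepsilon)$ satisfies $M_+(b')\ge f_{b'}(u_+)\ge M_-(b')+\varepsilon$.

**Step 3: Information.** The two outcome laws at $u$ differ by an exponential tilt, of size $O(\varepsilon)$, of the indicator of $\{\rho_y>a\}$. Their KL divergence is therefore $O(\varepsilon^2\psi(u))$.

Under $b$, we have $\psi\lesssim\Delta+\alpha$ for $u\le0$, and $\psi\le\Delta/\varepsilon$ for $u>0$. Let $\mathcal R$ and $\mathcal R'$ be the expected regrets under $b$ and $b'$. By the chain rule, the divergence between the laws of the two histories satisfies
$$\mathrm{KL}\lesssim\varepsilon\mathcal R+\varepsilon^2\alpha T.$$

Apply the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) to the event that more than half of the actions have $u>0$. It gives
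$$2A\sqrt T\ge\mathcal R+\mathcal R'\ge\tfrac14\varepsilon T\,e^{-\mathrm{KL}},$$
so $\mathrm{KL}\ge2$. The term $\varepsilon^2\alpha T=O(A^2\alpha)$ contributes at most $1$ when $C$ is large. Hence $\mathcal R\gtrsim1/\varepsilon\gtrsim\sqrt T/A$. ∎

The same proof applies to the action set made of the two maximisers from Step 2. On that set, the constant of Boudart et al. (2025) satisfies $\nu\le2/\varepsilon$, so $\mathcal R\gtrsim\nu$.

## C Proof of Theorem 3

Constants may again depend on $\rho$.

**Step 1: A convex sublevel set.** Label the above-average outcomes $1,\dots,P$. Give outcome $k\le P$ the logit $x_k$, and give the others the logit $0$. Identify $\mathbb R^P$ with the first $P$ coordinates.

For a small fixed $t>0$, the point $y_0=t1_P$ has norm below $1/2$, and $c:=f_{\theta_*}(y_0)$ lies in $(\bar\rho,\min_{k\le P}\rho_k)$. Define
$$\Gamma(x)=\sum_{k\le P}(\rho_k-c)e^{x_k}+\sum_{k>P}(\rho_k-c).$$
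On $\mathbb B_d$, we have $f_{\theta_*}-c\asymp\Gamma$. The function $\Gamma$ is convex, and it is $\gamma$-strongly convex on $\mathbb B_P$ for some $\gamma>0$. Since $\Gamma(0)<0$, the convex set $\mathcal X_0=\mathbb B_d\cap\{\Gamma\le0\}$ contains a ball $r\mathbb B_d$.

**Step 2: Hidden actions.** We have $\Gamma(y_0)=0$ and $\partial_P\Gamma(y_0)>0$. By the implicit function theorem, for every small $\delta>0$, the set $\mathbb B_P\cap\{\Gamma=\gamma\delta^2/8\}$ contains points $y_1,\dots,y_n$ at mutual distance at least $\delta$, with $n\gtrsim\delta^{-(P-1)}$.

By strong convexity, the midpoint of any two of these points lies in $\mathcal X_0$. Consequently, *a half-space containing $\mathcal X_0$ excludes at most one $y_j$.* Let $\mathcal X_j=\mathrm{conv}(\mathcal X_0\cup\{y_j\})$.

**Step 3: Counting queries.** Run the algorithm on $\mathcal X_0$. A positive membership answer is valid for every $\mathcal X_j$. Any other answer, from any of the three oracles, is certified by a half-space containing $\mathcal X_0$. It is therefore valid for all but at most one $\mathcal X_j$. Let the oracle of $\mathcal X_j$ copy that of $\mathcal X_0$ whenever this is valid.

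Choose $\delta\asymp(Q+1)^{-1/(P-1)}$ so that $n>2Q$. For some $j$, the runs on $\mathcal X_0$ and $\mathcal X_j$ then coincide with probability at least $1/2$. On that event every action lies in $\mathcal X_0$. Each round thus loses at least $f_{\theta_*}(y_j)-c\gtrsim\delta^2$ on $\mathcal X_j$. ∎

## D Proof of Theorem 4

**Step 1: From learning to planning.** Given $\theta_*$, we can simulate a learner, sampling each outcome within total variation $1/(100T)$. The best action played has value at least $f_*-\mathrm{Reg}_T/T$. By Markov's inequality, a no-regret learner therefore determines $f_*$ to any inverse-polynomial accuracy, with probability $2/3$ and $T=\mathrm{poly}(d,K)$. It remains to show that approximating $f_*$ is hard.

**Step 2: One outcome with reward zero.** Take a graph with $n$ vertices, edge set $E\ne\emptyset$ and clique number $\omega$. Use one coordinate per vertex and one per edge, and let $p(x)=\sum_{ij\in E}x_ix_jx_{ij}$.

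The Motzkin–Straus theorem states that $\sum_{ij\in E}y_iy_j$ has maximum $\frac12(1-1/\omega)$ on the simplex. Apply Cauchy–Schwarz to the edge coordinates and maximise $t^2\sqrt{1-t^2}$ over the norm $t$ of the vertex coordinates. As in Nesterov (2003), this gives
$$\max_{\|x\|=1}p(x)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

For each edge, list the four vectors $\pm e_i\pm e_j\pm e_{ij}$ with an even number of minus signs. Add pairs $\pm e_l$ until the list $a_1,\dots,a_P$ satisfies $\sum_k(a_k^\top x)^2=4n\|x\|^2$. Then $\sum_ka_k=0$ and $\sum_k(a_k^\top x)^3=24p(x)$.

Give outcome $k\le P$ the logit $\tau a_k^\top x$ and reward $1$. Add one outcome with logit $0$ and reward $0$. The expected reward is $Z/(1+Z)$, where
$$Z(x)=\sum_{k\le P}e^{\tau a_k^\top x}=P+2n\tau^2\|x\|^2+4\tau^3p(x)+O(P\tau^4).$$
The polynomial part has the same maximum on the ball and on the sphere. Distinct values of $\omega$ change this maximum by $\Omega(\tau^3/n^2)$. With $\tau=1/(Pn^3)$ and $n$ large, we have $\|\theta_*\|_F\le1$, and an inverse-polynomial approximation of $f_*$ determines $\omega$. This proves the first claim.

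Since $p$ is odd, exchanging the two reward values gives the same conclusion on the sphere for $\rho=(0,\dots,0,1)$.

**Step 3: A reduction of linear size.** Take a graph with $n$ vertices, maximum degree $3$ and independence number $\iota$. Under the randomised exponential time hypothesis, computing $\iota$ takes time $2^{\Omega(n)}$ (Impagliazzo et al., 2001; Johnson and Szegedy, 1999). By the Motzkin–Straus theorem applied to the complement graph,
$$M(x):=\sum_ix_i^4+2\sum_{ij\in E}x_i^2x_j^2$$
has minimum $1/\iota$ on the unit sphere of $\mathbb R^n$. Also, $0\le M(x)\le\|x\|^4$.

We use $K=64n$ outcomes with logits $\tau a^\top x$, where the vectors $a$ are as follows.

- *Reward $1$:* sixteen copies of each of $\pm e_i$, so that $P=32n$.
- *Reward $0$:* the four vectors $\pm e_i\pm e_j$ for each edge, $2(3-\deg i)$ copies of each of $\pm e_i$, and the vectors $\pm2e_i$. Zero vectors complete this group to size $32n$.

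Odd powers of $a^\top x$ cancel within each group. The sums of squares are $32\|x\|^2$ and $20\|x\|^2$. The sums of fourth powers are $32\sum_ix_i^4$ and $32\sum_ix_i^4+12M(x)$. Hence, on the ball,
$$f_{\theta_*}(x)=\frac12+\frac{6\tau^2\|x\|^2-\frac12\tau^4M(x)}{128n+52\tau^2\|x\|^2}+O(\tau^6).$$
For small $\tau$, the fraction increases along every ray. So, on both the ball and the sphere,
$$f_*=\frac12+\frac{6\tau^2-\tau^4/(2\iota)}{128n+52\tau^2}+O(\tau^6).$$
Distinct values of $\iota$ change the fraction by $\Omega(\tau^4/n^3)$. With $\tau=n^{-2}$ and $n$ large, we have $\|\theta_*\|_F\le1$, and an inverse-polynomial approximation of $f_*$ determines $\iota$. Since $P=32n$, Step 1 proves the second claim. ∎
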